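\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Id}{Id}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{alg}{Algorithm}
\numberwithin{equation}{section}

\begin{document}

\title{No Free Refills for Subsampling MCMC}
\author{Claude}
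\date{Autonomous unpublished manuscript}

\begin{abstract}
Lower bounds for subsampling MCMC start from the fact that a chain knows nothing about data it has not used. We ask the converse question: can a chain be, at every time, a draw from the posterior given the data it \emph{has} used? Whenever such a chain meets a new minibatch, it must turn a draw from one posterior into a draw from the next, and it may have to reread old data to do so. For smooth parametric models and chains without control variates, we find the smallest expected number of rereads, including the constant. This number is bounded in the sample size $n$, is the same for all error tolerances $n^{-a}$ with $a>1$, and converges to Efron's statistical curvature $\gamma^2$ as the minibatch grows. We also show that exact updates with no rereading exist only in exponential families, and that they characterize the Gaussian, Poisson and binomial models among regular families for continuous data or a single count.
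\end{abstract}

\maketitle

\section{Introduction}

Johndrow, Pillai and Smith \cite{JPS} study a subsampling Markov chain through the set of data points that it has used by time $t$. Without control variates, the state at that time is a function of these points and the driving randomness. The natural benchmark for the state is therefore the posterior given those points.

This paper asks whether the benchmark can be met. Suppose that a chain has used $n$ data points, and that its state is a draw from the corresponding posterior. It now takes a ``refill'' of $b$ new points. \emph{How many old points must it read again for its next state to be a draw from the posterior given all $n+b$?}

Reading everything again costs $n$. The two posteriors typically differ by about $n^{-1/2}$ in total variation, so even an ideal rule for deciding when to start afresh would cost about $\sqrt n$. The true answer is a constant, and it can be computed. Informally, our results say the following.

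\begin{enumerate}
\item The optimal expected number of rereads is an explicit quantity $\rho_b$ that depends on neither $n$ nor the prior. No algorithm with error $O(n^{-1-\alpha})$, $\alpha>0$, can use fewer. Some algorithm uses this many and has error smaller than every power of $1/n$ (Theorem \ref{ThmMain}).
\item As $b\to\infty$, the price of absorbing the \emph{whole} minibatch converges. In one dimension the limit is the squared statistical curvature $\gamma^2$ of Efron \cite{Efron} (Theorem \ref{ThmCurv}).
\item Exact updating with no rereads forces the model to be an exponential family, and even conjugacy is far from sufficient. Under standard conditions on the sufficient statistic, the model must be Gaussian, Poisson or binomial (Theorem \ref{ThmFree}).
\end{enumerate}

In the theory of Fisher, Rao and Efron, $\gamma^2$ is the number of observations' worth of information lost when a sample is reduced to its MLE. Our second result gives the same number a computational meaning: it is the number of observations that must be looked up again when the sample has been reduced to a posterior draw.

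\subsection{Closely Related Work, Different Questions}

The lower bounds of \cite{JPS,PSZ} concern the time needed to approach one fixed posterior. Those of \cite{ZCD} concern the batch size of a class of exact Metropolis--Hastings algorithms for a fixed target. None of them treats the passage from one posterior to the next.

The closest upper bound that we know is due to Lee, Mangoubi and Vishnoi \cite{LMV}, who improved on \cite{NR}. They follow a sequence of log-concave posteriors to accuracy $\epsilon$. Their cost per update is polylogarithmic in $n$ and polynomial in $1/\epsilon$, and they store a gradient for each data point. We obtain a bounded cost at superpolynomial accuracy while storing only the draw, and we prove that the constant is optimal. The settings differ: \cite{LMV} allows data that are not i.i.d.\ and produces nearly independent draws, while we assume a correctly specified model and our successive draws are strongly dependent. We know of no earlier lower bound for our problem.

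\subsection{Illustrative Examples: When Is a Refill Free?} \label{SecExamples}

In three classical models, a posterior draw $X$ can be updated using only the new observation $y$. Below, $G_a,G'_a,G''_a$ are independent standard gamma variables of shape $a$, equal to $0$ if $a=0$. In each case the prior is conjugate, and $k$ is determined by the prior and $n$.

\begin{enumerate}
\item For $N(\theta,1)$ data the posterior is $N(m,1/k)$. Take $X'=(kX+y+\xi)/(k+1)$ with $\xi\sim N(0,1)$. The same rule works coordinatewise in $\R^d$.
\item For Poisson data the posterior is gamma with shape $a$ and rate $k$. Take $X'=(kX+G_y)/(k+1)$.
\item For binomial data with $N$ trials the posterior is $\mathrm{Beta}(a,k-a)$. Take $X'=(G_kX+G'_y)/(G_k+G'_y+G''_{N-y})$.
\end{enumerate}

By the usual Gaussian and beta-gamma identities, $X'$ is an exact draw from the new posterior, although no rule knows $m$ or $a$. The third is the identity behind stick-breaking \cite{Seth}.

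One might expect a similar rule in every conjugate model. There is none for exponential data. If the old observations sum to $S$, the posterior of the rate is essentially that of $G_n/S$. Viewed as a noisy measurement of $S$, this draw has Fisher information $n/S^2$. The new draw has information $(n+1)/(S+y)^2$, which is \emph{larger} when $y$ is less than about half the sample mean. The extra information has to come from the old data. We will see that the average price is $2e^{-1/2}-1\approx 0.213$ rereads per observation.

\subsection{Literature Review}

Sequential Monte Carlo methods such as \cite{Chopin} follow the same sequence of posteriors with many particles, and rejuvenate them using all past data. The algorithm of \cite{WSLS} keeps a single exact draw, but frequently resamples from the full posterior. Online Gaussian approximations need no old data and have vanishing error for large enough minibatches \cite{LCC}, but they do not aim at the accuracy considered here. Exact subsampling methods such as \cite{Cornish} have bounded cost per step because they store summaries of the whole dataset. As \cite{JPS} emphasizes, such control variates can do nearly all of the work. We exclude them in order to measure what the state of the chain can do by itself.

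Our algorithm modifies stochastic gradient Langevin dynamics \cite{WT}. The use of Fisher preconditioning, with the minibatch noise subtracted from the injected noise, comes from \cite{AKW}. Our lower bound builds on the familiar fact that mixtures of i.i.d.\ sequences, unlike finite exchangeable sequences, cannot be negatively correlated (see \textit{e.g.} \cite{DF}).

Theorem \ref{ThmFree} is an analogue of the Pitman--Koopman--Darmois theorem in which a random draw replaces a statistic. See \cite{Orbanz} for the corresponding question about deterministic updates of posterior parameters. One step of its proof is close to the convolution criterion for comparing exponential experiments \cite{EM,Torg}.

\subsection{Paper Guide}

Section \ref{SecNot} defines the problem, sketches the lower bound and gives an application to logistic regression. Section \ref{SecMain} states the general results, Section \ref{SecAlg} describes the algorithm, and Section \ref{SecDisc} discusses what remains open. The appendices contain the main proofs.

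\section{Notation and a Typical Application} \label{SecNot}

\subsection{The Bayesian Setting}

Let $\Theta\subset\R^d$ be open and connected. Let $f(\cdot\mid\theta)$, $\theta\in\Theta$, be positive densities with respect to a $\sigma$-finite measure $\lambda$ on a standard Borel space, and put $\ell(\theta,z)=\log f(z\mid\theta)$. Under $\P_\theta$, the data $Z_1,Z_2,\ldots$ are i.i.d.\ with density $f(\cdot\mid\theta)$. The prior is a probability measure with a smooth positive density; we write $\pi$ for both. The posterior given $Z_1,\ldots,Z_n$ is $\Pi_n$. Derivatives are taken in the parameter, and $O(n^{-\infty})$ means $O(n^{-A})$ for every $A$.

\begin{assumption} \label{Ass}
The function $\ell$ is smooth in $\theta$, and for every compact $K\subset\Theta$:
\begin{enumerate}[(a)]
\item $\sup_{\theta\in K}\E_\theta\sup_{x\in K}\|\nabla^j\ell(x,Z_1)\|^p<\infty$ for all $j,p\ge1$.
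\item The Fisher information is positive definite on $K$.
\item $\sup_{\theta\in K}\E_\theta\Pi_n(\{x:\|x-\theta\|>\epsilon\})=O(n^{-\infty})$ for all $\epsilon>0$.
\end{enumerate}
\end{assumption}

We make this assumption throughout. By (a) and Fubini's theorem, expectations of polynomials in the derivatives of $\ell$ are smooth in the parameter and may be differentiated under the integral sign. Part (c) is automatic when $\Theta$ is convex and $\ell$ is concave (Remark \ref{RemConcave}).

\subsection{Reusing Data: Formal Definitions}

Fix a minibatch size $b$. We call $Z=(Z_1,\ldots,Z_n)$ the old data and $Y=(Z_{n+1},\ldots,Z_{n+b})$ the new minibatch.

\begin{defn}
An \emph{update rule} at time $n$ receives a state $X\in\Theta$, the minibatch $Y$ and an independent random seed. It reads old data points one at a time, and then stops and returns $X'\in\Theta$. Each of its decisions is a measurable function of its inputs and the values read so far. Let $Q\le n$ be the number of distinct old points read. With $X\sim\Pi_n$ given the data, define
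\[
\Cost_n(\theta)=\E_\theta Q,\qquad
\Err_n(\theta)=\E_\theta\|\mathcal L(X'\mid Z,Y)-\Pi_{n+b}\|_{\TV}.
\]
\end{defn}

A rule may depend on $n$, the model and the prior. It may run any number of internal steps, reversible or not, with unlimited memory and computation. The only restriction is that $X$ is all it inherits from the past. A momentum variable that is independent of $X$ and the data can be treated as part of the seed.

\subsection{The Price of a Minibatch}

Fix $x\in\Theta$ and a minibatch $y$, and let $w=\sum_{j=1}^b\ell(\cdot,y_j)$. In the following definitions, derivatives are evaluated at $x$, and $s,h,h^\perp$ are functions of one observation:
\begin{equation} \label{EqObjects}
\begin{aligned}
s&=\nabla\ell, & I&=\E_x[ss^\top], & v&=I^{-1}\nabla w,\\
h&=(\nabla^2\ell+I)v, & M&=\E_x[hs^\top], & h^\perp&=h-MI^{-1}s,\\
\Omega&=\nabla^2w+\E_x\nabla^3\ell[v], & D&=\Omega+M+M^\top, & \Gamma&=\E_x[h^\perp h^{\perp\top}].
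\end{aligned}
\end{equation}
The functions $s,h,h^\perp$ have mean zero under $\P_x$, and $h^\perp$ is uncorrelated with $s$. The \emph{price} of the minibatch and its average are
\begin{equation} \label{EqPrice}
\rho(x,y)=\inf\{r>0: rI-D-\Gamma/r\succeq0\},\qquad \rho_b(\theta)=\E_\theta\,\rho(\theta,Y).
\end{equation}
Write $\tilde D=I^{-1/2}DI^{-1/2}$ and $\tilde\Gamma=I^{-1/2}\Gamma I^{-1/2}$. Solving a quadratic in each direction gives $\rho=\Phi(\tilde D,\tilde\Gamma)$, where for symmetric matrices
\begin{equation} \label{EqPhi}
\Phi(D,\Gamma)=\max_{\|a\|=1}\frac12\Big(a^\top Da+\sqrt{(a^\top Da)^2+4(a^\top\Gamma a)_+}\Big).
\end{equation}
In particular, $\rho>0$ whenever $\Gamma\ne0$. We will also use the bound
\begin{equation} \label{EqModulus}
|\Phi(D,\Gamma)-\Phi(D',\Gamma')|\le\|D-D'\|+\|\Gamma-\Gamma'\|^{1/2}.
\end{equation}

The matrix $\tilde\Gamma=\tilde\Gamma[v]$ depends on $y$ only through $v$, and it is quadratic in $v$. Taking $x=\theta$, define
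\begin{equation} \label{EqCurv}
\gamma^2(\theta)=\E\,\lambda_{\max}(\tilde\Gamma[\xi]),\qquad \xi\sim N(0,I^{-1}).
\end{equation}
When $d=1$, this equals $I^{-2}\big(\var(\ell'')-\cov(\ell'',\ell')^2/I\big)$, which is Efron's squared curvature.

\subsection{Informal Sketch of Theorem \ref{ThmMain}}

Draw the true parameter from the prior. Given a posterior draw $X$, the old data are then exactly i.i.d.\ from $f(\cdot\mid X)$. Given a draw from the \emph{new} posterior, their law is instead an i.i.d.\ law reweighted by the reciprocal of the predictive density of $y$. We will see that this creates a covariance of about $-B_x(g)/n^2$ between $g(Z_1)$ and $g(Z_2)$, where
\begin{equation} \label{EqB}
B_x(g)=a^\top\Omega a+2a^\top\E_x[gh],\qquad a=I^{-1}\E_x[gs].
\end{equation}
A rule that reads nothing can only mix i.i.d.\ laws, so it cannot create negative covariance. A rule that reads $r$ points on average can create at most about $r\var(g)/n^2$ of it. This suggests that $r\ge B_x(g)/\var_x(g)$ for every $g$. The next lemma identifies the function to use.

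\begin{lemma} \label{LemWitness}
If $\rho=\rho(x,y)>0$, then some function $g=a^\top(s+h^\perp/\rho)$ satisfies $B_x(g)=\rho\var_x(g)>0$.
\end{lemma}

\begin{proof}
The matrix $\rho I-D-\Gamma/\rho$ is singular. Take $a\neq0$ in its kernel. Then $\E_x[gs]=Ia$ and $\E_x[gh]=Ma+\Gamma a/\rho$, so
\[
B_x(g)=a^\top Da+2a^\top\Gamma a/\rho=\rho\,(a^\top Ia+a^\top\Gamma a/\rho^2)=\rho\var_x(g).\qedhere
\]
\end{proof}

\subsection{Application to Logistic Regression}

Consider logistic regression with $\Theta=\R^d$, and with i.i.d.\ covariates drawn from a known, compactly supported density.

\begin{corollary}[Refills for logistic regression]
The optimal number of rereads, in the sense of Theorem \ref{ThmMain}, satisfies $0<\rho_b(\theta)<\infty$ for every $\theta$ and $b$. If the covariates are uniform on a centered ball, then
\[
\lim_{b\to\infty}\rho_b(0)=\frac{2d(d+1)}{d+4}.
\]
\end{corollary}

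\begin{proof}
The log-likelihood is concave with bounded derivatives and nonsingular information, so Assumption \ref{Ass} holds. For a covariate $u$ with success probability $p$, the Hessian $-p(1-p)uu^\top$ does not involve the response. Hence $M=0$ and $\Gamma=\cov\big(p(1-p)(u^\top v)u\big)$. For $v\ne0$, this is the covariance of a nonconstant analytic function of $u$, so it is nonzero. This proves the first claim.

For the second, rescale so that $I=\Id$ at $\theta=0$. The fourth moments of the uniform distribution give
\[
\Gamma[v]=c\,(\|v\|^2\Id+2vv^\top)-vv^\top,\qquad c=\frac{d+2}{d+4}.
\]
The top eigenvalue is $(3c-1)\|v\|^2$, so $\gamma^2(0)=(3c-1)d$. Now apply Theorem \ref{ThmCurv}.
\end{proof}

With one uniform covariate, a large minibatch thus costs four-fifths of an old data point.

\section{General Theorems} \label{SecMain}

\subsection{The Optimal Number of Rereads}

\begin{theorem} \label{ThmMain}
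Fix $b\ge1$.
\begin{enumerate}[(i)]
\item There are update rules such that, uniformly on compact subsets of $\Theta$,
\[
\Err_n(\theta)=O(n^{-\infty}),\qquad \Cost_n(\theta)\le\rho_b(\theta)+o(1).
\]
\item Let $U$ be open with compact closure in $\Theta$, and let $\alpha>0$. Any update rules with $\int_U\Err_n(\theta)\,d\theta=O(n^{-1-\alpha})$ satisfy
\[
\liminf_{n\to\infty}\int_U\Cost_n(\theta)\,d\theta\ \ge\ \int_U\rho_b(\theta)\,d\theta.
\]
Here $n$ may be restricted to any infinite set.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{AppLower} for (ii) and Appendix \ref{AppUpper} for (i).
\end{proof}

As is usual for efficiency bounds, part (ii) averages over a set of parameters, which may be arbitrarily small. The exponent $1$ in its hypothesis is sharp: error $O(n^{-1+\epsilon})$ can be achieved with no rereads (Remark \ref{RemThreshold}).

Part (ii) applies to every chain on $\Theta$ whose state after $n$ points is within expected distance $O(n^{-1-\alpha})$ of $\Pi_n$. Indeed, replacing its state by an exact draw changes the law of the output by $O(n^{-1-\alpha})$, and so changes the expected number of reads by $O(n^{-\alpha})$. Part (i) yields such a chain.

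\begin{corollary}
For a dataset of size $n_*$, there is a time-inhomogeneous Markov chain on $\Theta$ that scans the data in minibatches of size $b$ and has the following properties. Its state after $n$ points is within expected total variation distance $O(n_*^{-\infty})$ of $\Pi_n$, uniformly over the scan. Its expected total number of reads, old and new, is at most $(1+\rho_b(\theta)/b+o(1))\,n_*$.
\end{corollary}

\begin{proof}
While $n\le n_*^{1/3}$, reread everything and sample afresh, at total cost $O(n_*^{2/3})$. Then use Theorem \ref{ThmMain}(i). Markov kernels contract total variation, so the errors at most add.
\end{proof}

\subsection{Large Minibatches and Statistical Curvature}

\begin{theorem} \label{ThmCurv}
For every $\theta$, $\lim_{b\to\infty}\rho_b(\theta)=\gamma^2(\theta)$.
\end{theorem}

\begin{proof}
The matrix $\tilde D$ is a sum of $b$ i.i.d.\ matrices with mean $-\Id$ and finite moments of all orders. The vector $v/\sqrt b$ converges in law to $N(0,I^{-1})$ and is bounded in every $L^p$.

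When $\beta=-a^\top\tilde Da$ is positive, the expression maximized in \eqref{EqPhi} equals $2\tau/(\beta+\sqrt{\beta^2+4\tau})$, where $\tau=a^\top\tilde\Gamma a$. Uniformly in $a$, we have $\beta/b\to1$ in probability and $\tau=O_P(b)$. Therefore $\rho-\lambda_{\max}(\tilde\Gamma[v/\sqrt b])\to0$ in probability.

It remains to check uniform integrability. If $\tilde D\preceq-(b/2)\Id$, then $\rho\le2\|\tilde\Gamma\|/b$. The complementary event has probability $O(b^{-\infty})$, and on it we use $\rho\le\|\tilde D\|+\|\tilde\Gamma\|^{1/2}$, which is $O(b)$ in $L^4$. Thus $\rho$ is bounded in $L^2$.
\end{proof}

\subsection{Non-Examples: Models with Free Refills}

Say that a model and prior have \emph{free refills} if, for $b=1$ and infinitely many $n$, some update rule has $Q=0$ and $\Err_n=0$. Recall that an exponential family is \emph{regular} if its full natural parameter space is open.

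\begin{theorem} \label{ThmFree}
A model with free refills is an open subset of a $d$-dimensional exponential family. Let $T$ be its sufficient statistic, and suppose that the family is regular.
\begin{enumerate}[(i)]
\item If $T(Z_1)$ has a density on $\R^d$, then it is Gaussian, with a covariance that does not depend on $\theta$.
\item If $d=1$ and the support of $T(Z_1)$ is a set of consecutive integers, then up to an affine map it is Poisson or binomial.
\end{enumerate}
Conversely, these three families have free refills under conjugate priors.
\end{theorem}

\begin{proof}
See Appendix \ref{AppFree}. The converse was shown in Section \ref{SecExamples}.
\end{proof}

\begin{example}[Exponential data]
For $f(z\mid\theta)=\theta e^{-\theta z}$ we have $\Gamma=0$ and $\tilde D=1-2\theta y$ when $b=1$. Hence $\rho(\theta,y)=(1-2\theta y)_+$ and $\rho_1=2e^{-1/2}-1$, as announced in Section \ref{SecExamples}.
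\end{example}

\section{An Optimal Minibatch Algorithm} \label{SecAlg}

We need a smooth version of $\rho$. For $n\ge3$, put $\omega=1/\log n$. Convolve $\Phi$ with a smooth probability density scaled to have support of radius $\omega^2/4$, add $2\omega$, and evaluate the result at $(\tilde D,\tilde\Gamma)$. Call this $r=r(x,y)$. By \eqref{EqModulus},
\begin{equation} \label{EqR}
\rho+\omega\le r\le\rho+3\omega,\qquad\text{and hence}\qquad \Sigma:=rI-D-\Gamma/r\succeq\omega I.
\end{equation}
The first two derivatives of the smoothed $\Phi$ are $O(\omega^{-4})$.

\begin{alg} \label{Alg1}
Given the state $x$ and the minibatch $Y$, evaluate \eqref{EqObjects} and \eqref{EqR} at $(x,Y)$.
\begin{enumerate}
\item Sample $N\sim\mathrm{Poisson}(r)$, independent uniform indices $i_1,\ldots,i_N\in\{1,\ldots,n\}$, and a centered Gaussian vector $\xi$ with covariance $\Sigma$.
\item Compute
\[
J=I^{-1}\Big(\nabla w+\sum_{j=1}^N\big(s+h^\perp/r\big)(Z_{i_j})+\xi\Big).
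\]
\item Return $x+J/n$ if this point is in $\Theta$, and $x$ otherwise.
\end{enumerate}
\end{alg}

The term $\nabla w$ moves the state toward the new posterior. The reread scores $s$ contract it toward the old mode. The term $h^\perp/r$ corrects for the use of expected rather than observed information, and adds noise of covariance about $\Gamma/r$. The price \eqref{EqPrice} is the smallest $r$ for which the remaining noise $\xi$ has a nonnegative covariance.

Algorithm \ref{Alg1} already has the optimal cost, and its error is $O(n^{-3/2+\epsilon})$ for every $\epsilon>0$. To obtain the error in Theorem \ref{ThmMain}(i), we add a rare correction by the standard composition method \cite{Devroye}. We make no claim about the arithmetic cost of this correction.

\begin{alg} \label{Alg2}
Let $q=n^{-5/4}$. Let $\mu$ be the law, given the data, of the output of Algorithm \ref{Alg1} when $x\sim\Pi_n$. With probability $1-q$, run Algorithm \ref{Alg1}. Otherwise read all the data, and sample from the normalized positive part of $\Pi_{n+b}-(1-q)\mu$.
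\end{alg}

\section{Discussion} \label{SecDisc}

A single posterior draw is almost enough memory for Bayesian updating, and the shortfall is a bounded number of observations per update. Our results concern fixed $d$ and $b$, and they leave several questions open.

\subsection{Cheaper Refills with More Memory}
The lower bound uses the fact that the data are i.i.d.\ given the state. This fails if the state also contains control variates or several particles. It would be useful to know whether $k$ particles can share their rereads, or must pay $k\rho_b$.

\subsection{Dearer Refills with Less Knowledge}
Algorithm \ref{Alg1} evaluates expectations under the model, so in regression it needs the distribution of the covariates. The lower bound still holds when this distribution is unknown, but we have not shown that it is attained.

\subsection{Exact Refills}
The error in Theorem \ref{ThmMain}(i) is superpolynomially small but need not vanish, and error exactly zero may cost more than $\rho_b$. Theorem \ref{ThmFree} also does not classify every exponential family. For example, it leaves open multivariate counts and supports with gaps.

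\appendix

\section{The Ratio of Successive Posteriors} \label{AppExp}

Both halves of Theorem \ref{ThmMain} rely on one expansion. Fix a compact $K\subset\Theta$, a compact neighborhood $K'\subset\Theta$ of $K$, and a small $\eta>0$. Put
\[
F(z)=1+\max_{1\le j\le4}\sup_{x\in K'}\|\nabla^j\ell(x,z)\|,\qquad \delta_n=n^{-1/2+2\eta}.
\]
For $\theta\in K$, let $\B_j$ be the ball of radius $j\delta_n$ about $\theta$. A bar denotes an average over the old data. Given a sequence $\epsilon_n$, let $\G_n(\theta)$ be the event that:
\begin{enumerate}
\item[(G1)] $F(Z_i)\le n^\eta$ for all $i\le n+b$.
\item[(G2)] $|\bar\varphi-\E_\theta\varphi|\le n^{-1/2+\eta}$ whenever $\varphi$ is an entry of $\nabla^j\ell(\theta,\cdot)$ with $1\le j\le3$, or a product of two such entries.
\item[(G3)] $\Pi_n(\B_1^c)\le\epsilon_n$ and $\Pi_{n+b}(\B_1^c)\le\epsilon_n$.
\end{enumerate}

\begin{lemma} \label{LemGood}
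There is a choice of $\epsilon_n=O(n^{-\infty})$ for which $\sup_{\theta\in K}\P_\theta[\G_n(\theta)^c]=O(n^{-\infty})$.
\end{lemma}

\begin{proof}
By the inequalities of Markov and Rosenthal, (G1), (G2) and a bound $\bar F\le C$ all hold outside an event of probability $O(n^{-\infty})$. When they hold, there are constants $c,\epsilon>0$ such that
\begin{equation} \label{EqConcave}
\sum_{i\le n}\big(\ell(x,Z_i)-\ell(\theta,Z_i)\big)\le Cn^{1/2+\eta}\|x-\theta\|-cn\|x-\theta\|^2
\end{equation}
for $\|x-\theta\|\le\epsilon$. The left side is at least $-1$ for $\|x-\theta\|\le1/n$ and $n$ large. Thus $\Pi_n(\delta_n<\|x-\theta\|\le\epsilon)\le Cn^d\exp(-cn^{4\eta}/2)$. Assumption \ref{Ass}(c) and Markov's inequality control the mass at distance more than $\epsilon$. The same argument applies to $\Pi_{n+b}$.
\end{proof}

\begin{remark} \label{RemConcave}
For every small $\epsilon$, \eqref{EqConcave} is at most $-cn\epsilon^2/2$ on the sphere of radius $\epsilon$ once $n$ is large. If $\Theta$ is convex and $\ell$ is concave, this bound extends outside the sphere. Since the prior is finite, Assumption \ref{Ass}(c) follows.
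\end{remark}

We write $\Ot(n^{-k})$ for a quantity bounded by $n^{-k+C\eta}$ for large $n$, uniformly over $\theta\in K$, data in $\G_n(\theta)$ and $x\in\B_3$. The constant $C$ does not depend on $\eta$, which we take as small as needed. By (G1), the averages in (G2), evaluated at $x\in\B_3$, are within $\Ot(n^{-1/2})$ of their expectations under $\P_x$.

\begin{lemma} \label{LemExp}
Let $R=d\Pi_{n+b}/d\Pi_n$. On $\G_n(\theta)$, for $x\in\B_3$, we have $R(x)=R_0(x)+\Ot(n^{-3/2})$, where
\begin{equation} \label{EqExp}
R_0(x)=1-v^\top\bar s+\tfrac12(v^\top\bar s)^2-\bar a^\top\bar h-\tfrac12\bar a^\top\Omega\bar a+\frac{c(x,Y)}n,\qquad\bar a=I^{-1}\bar s.
\end{equation}
All terms are evaluated at $x$, and $c(x,y)$ is a polynomial in $\nabla w(x)$ and $\nabla^2w(x)$ whose coefficients are smooth, nonrandom functions of $x$.
\end{lemma}

\begin{proof}
We use Laplace's method, as in \cite{TK}. The average Hessian of the log-likelihood is $-I(\theta)+\Ot(n^{-1/2})$ on $\B_3$. By (G2), the score $\bar s$ therefore has a zero $\hat\theta$ with $\|\hat\theta-\theta\|=o(\delta_n)$. Let $\hat\B$ be the ball of radius $2\delta_n$ about $\hat\theta$, so that $\B_1\subset\hat\B\subset\B_3$. We have $R=e^w/\Pi_n(e^w)$, and (G3) gives
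\[
\Pi_n(e^w)=\frac{\Pi_n(e^w\mathbf 1_{\hat\B})}{\Pi_{n+b}(\hat\B)}=\Pi_n(e^w\mid\hat\B)\,(1+O(\epsilon_n)).
\]

Write a point of $\hat\B$ as $\hat\theta+u/\sqrt n$. The posterior density of $u$ is proportional to
\[
e^{-u^\top\hat Hu/2}\big(1+n^{-1/2}p_3(u)+\Ot(n^{-1})\big),
\]
where $\hat H=-\overline{\nabla^2\ell}$ and $p_3(u)=u^\top\nabla\log\pi+\frac16\overline{\nabla^3\ell}[u,u,u]$ are evaluated at $\hat\theta$. Also
\[
e^{w-w(\hat\theta)}=1+\frac{u^\top\nabla w}{\sqrt n}+\frac{(u^\top\nabla w)^2+u^\top\nabla^2w\,u}{2n}+\Ot(n^{-3/2}).
\]
Terms of order $n^{-1/2}$ are odd in $u$ and integrate to zero. Hence $\Pi_n(e^w)=e^{w(\hat\theta)}(1-\hat c/n+\Ot(n^{-3/2}))$, where
\[
-\hat c=\E\big[(u^\top\nabla w)\,p_3(u)+\tfrac12(u^\top\nabla w)^2+\tfrac12u^\top\nabla^2w\,u\big],\qquad u\sim N(0,\hat H^{-1}).
\]
Define $c(x,Y)$ by replacing $\hat\theta$ with $x$ and averages with expectations under $\P_x$. Then $\hat c=c(x,Y)+\Ot(n^{-1/2})$.

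Finally, expanding the equation $\bar s(\hat\theta)=0$ about $x$ gives
\[
\hat\theta-x=\bar a+I^{-1}\Big((\overline{\nabla^2\ell}+I)\bar a+\tfrac12\E_x\nabla^3\ell[\bar a,\bar a]\Big)+\Ot(n^{-3/2}).
\]
Therefore $w(\hat\theta)-w(x)=v^\top\bar s+\bar a^\top\bar h+\frac12\bar a^\top\Omega\bar a+\Ot(n^{-3/2})$. Exponentiating the negative of this expression gives \eqref{EqExp}.
\end{proof}

\section{Proof of Theorem \ref{ThmMain}(ii)} \label{AppLower}

\subsection{Reduction to a Small Ball}

Take $K=\bar U$ and $\eta<\alpha/8$ in Appendix \ref{AppExp}. Let $\Cost_n(\theta,y)$ and $\Err_n(\theta,y)$ be the cost and error conditional on $Y=y$, and put
\[
e_n(\theta,y)=\Err_n(\theta,y)+\P_\theta[\G_n(\theta)^c\mid Y=y].
\]
The density of $Y$ under $\P_\theta$ is $e^{w(\theta)}$. By hypothesis and Lemma \ref{LemGood},
\[
\int\!\!\int_Ue_n(\theta,y)\,e^{w(\theta)}\,d\theta\,\lambda^b(dy)=O(n^{-1-\alpha}).
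\]
Pass to a subsequence that attains the limit inferior in the theorem and along which $\sum n^{-\alpha/2}<\infty$. Multiply by $n^{1+\alpha/2}$ and sum. Since $e^w$ is bounded below on $\bar U$, almost every $y$ satisfies
\begin{equation} \label{EqFixedY}
\int_Ue_n(\theta,y)\,d\theta=O(n^{-1-\alpha/2}).
\end{equation}

\begin{lemma} \label{LemLocal}
Let $y$ satisfy \eqref{EqFixedY}, let $\theta_1\in U$, and let $0<r<\rho(\theta_1,y)$. Then every sufficiently small ball $A$ about $\theta_1$ satisfies
\[
\liminf_n\int_A\Cost_n(\theta,y)\,\pi(d\theta)\ge r\,\pi(A).
\]
\end{lemma}

This lemma implies the theorem. Given $\epsilon>0$, Vitali's theorem covers almost all of $\{\theta\in U:\rho(\theta,y)>0\}$ by disjoint balls to which the lemma applies with $r=(1-\epsilon)\rho(\theta_1,y)$, and on which the continuous functions $\rho(\cdot,y)$ and $e^w/\pi$ vary by a factor of at most $1+\epsilon$. Summing over the balls and letting $\epsilon\to0$ gives
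\[
\liminf_n\int_U\Cost_n(\theta,y)\,e^{w(\theta)}\,d\theta\ge\int_U\rho(\theta,y)\,e^{w(\theta)}\,d\theta.
\]
Integrate over $y$ and apply Fatou's lemma.

\subsection{Proof of Lemma \ref{LemLocal}}

Take $g$ from Lemma \ref{LemWitness} at $\theta_1$. By continuity, if $A\subset U$ is small enough, then
\begin{equation} \label{EqSmallBall}
\inf_{x\in A}B_x(g)\ge r\sigma^2,\qquad\text{where }\sigma^2=\sup_{x\in A}\var_x(g)>0.
\end{equation}
Let $A_2\subset A_1\subset A$ be concentric balls with distinct radii.

We work on the following probability space. Draw $\theta\sim\pi$, draw $Z$ from $\P_\theta$, and draw $X\sim\Pi_n$. Run the rule on $(X,y)$ to obtain $X'$ and $Q$. Given $Z$, let $X^*\sim\Pi_{n+b}$ be maximally coupled with $X'$. All of these later variables are conditionally independent of $\theta$ given $Z$. Since $\theta$ and $X$ are conditionally i.i.d.\ given $Z$, they are exchangeable. In particular, \emph{given $X$, the old data are i.i.d.\ from $f(\cdot\mid X)$}.

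For $x\in A$, put $g_x=g-\E_xg$ and $\kappa(x)=v^\top\E_x[gs]$. Our test function is
\[
W(x)=\Big(\sum_{i=1}^ng_x(Z_i)+\kappa(x)\Big)^2-\sum_{i=1}^ng_x(Z_i)^2.
\]
Define the events
\begin{gather*}
\T=\{\Pi_n(A)\ge1/2\},\qquad E^*=\{X^*\in A_2\}\cap\T,\\
E=\{X'\in A_2,\ \|X'-X\|\le2\delta_n\}.
\end{gather*}
For large $n$, $E\subset\{X\in A_1\}$. On $\T$, $R$ is bounded on $A$ by $2\sup_Ae^w/\inf_Ae^w$.

\medskip\noindent\textbf{Step 1: What rereading can do.}
Let $\mathcal F$ be generated by $X$, the seed and the values read, and let $\mathcal O$ be the set of indices read. Both $X'$ and $E$ are $\mathcal F$-measurable. Given $\mathcal F$, the unread points are i.i.d.\ from $f(\cdot\mid X)$. On $E$, set
\[
\Delta=\E_Xg-\E_{X'}g,\qquad S_0=\sum_{i\in\mathcal O}g_X(Z_i),\qquad S_1=S_0+n\Delta,
\]
so that $g_{X'}=g_X+\Delta$. The variance of the unread points contributes $(n-Q)\var_X(g)$ to both terms of $W(X')$, and so it cancels. Using $2\Delta S_0+n\Delta^2=(S_1^2-S_0^2)/n$, we get
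\begin{align*}
\E[W(X')\mid\mathcal F]&=(S_1+\kappa(X'))^2-\frac{S_1^2-S_0^2}n-\sum_{i\in\mathcal O}g_X(Z_i)^2\\
&\ge-\frac{\kappa(X')^2}{n-1}-\sum_{i\in\mathcal O}g_X(Z_i)^2,
\end{align*}
where we dropped $S_0^2/n$ and minimized over $S_1$. The event $\{i\in\mathcal O\}$ is determined by $X$, the seed and the data other than $Z_i$. Hence the last sum has conditional mean $\E[Q\mid X]\var_X(g)$ given $X$, and
\begin{equation} \label{EqStep1}
\E[W(X');E]\ge-\sigma^2\,\E[Q;X\in A_1]-O(1/n).
\end{equation}

\medskip\noindent\textbf{Step 2: What the new posterior requires.}
The joint law of $(X^*,Z)$ is $R(x)\,\pi(dx)\,\P_x(dZ)$. Thus
\[
\E[W(X^*);E^*]=\int_{A_2}\E_x[W(x)R(x);\T]\,\pi(dx).
\]
By Rosenthal's inequality, $W(x)/n$ and $R_0(x)$ are bounded in every $L^p(\P_x)$, uniformly in $x\in A$. For large $n$ and $x\in A_1$, we have $\G_n(x)\subset\T$. We may therefore replace $R\mathbf 1_\T$ by $R_0$. On $\G_n(x)$, Lemma \ref{LemExp} bounds the resulting error by $O(n^{-1/2+C\eta})$. Off $\G_n(x)$, H\"older's inequality and \eqref{EqFixedY} bound it by $O(n^{1-(1+\alpha/2)(1-1/p)})$. Both bounds tend to zero for small $\eta$ and large $p$.

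To compute $\E_x[WR_0]$, write $W=V+2\kappa S+\kappa^2$, where $S=\sum_ig_x(Z_i)$ and $V=\sum_{i\ne j}g_x(Z_i)g_x(Z_j)$. Both $S$ and $V$ have mean zero. For centered functions $\varphi,\chi$,
\begin{align*}
\E_x[V\bar\varphi]&=0, & \E_x[V\bar\varphi\bar\chi]&=2(1-1/n)\,\E_x[g\varphi]\,\E_x[g\chi],\\
\E_x[S\bar\varphi]&=\E_x[g\varphi], & \E_x[S\bar\varphi\bar\chi]&=O(1/n).
\end{align*}
Comparing \eqref{EqExp} with \eqref{EqB}, we find that, up to $O(1/n)$,
\[
\E_x[VR_0]=\kappa^2-B_x(g),\qquad\E_x[SR_0]=-\kappa,\qquad\E_x[R_0]=1.
\]
The terms in $\kappa^2$ cancel. By \eqref{EqSmallBall},
\begin{equation} \label{EqStep2}
\E[W(X^*);E^*]=-\int_{A_2}B_x(g)\,\pi(dx)+o(1)\le-r\sigma^2\pi(A_2)+o(1).
\end{equation}

\medskip\noindent\textbf{Step 3: Comparison.}
Let $\mathcal N=\{X'\ne X^*\}\cup\{\|X^*-X\|>2\delta_n\}$. The variables $W(X')\mathbf 1_E$ and $W(X^*)\mathbf 1_{E^*}$ can differ only on $\{X\in A_1\}\cap\T^c$ or on $\mathcal N\cap\T$. The first event has probability at most $\int_{A_1}e_n\,d\pi$. For the second, conditional independence, the definition of $\T$ and (G3) give
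\[
\P[\mathcal N\cap\T]\le2\,\P[\mathcal N,\ \theta\in A]\le2\int_A(e_n+2\epsilon_n)\,d\pi.
\]
Both probabilities are $O(n^{-1-\alpha/2})$ by \eqref{EqFixedY}.

On $E$ we have $|\Delta|\le C\delta_n$, and so
\[
|W(X')|\le C\Big(\big(\textstyle\sum_ig_X(Z_i)\big)^2+\sum_ig_X(Z_i)^2+n^{1+4\eta}\Big).
\]
Conditioning on $X$ shows that $W(X')\mathbf 1_E$ is $O(n^{1+4\eta})$ in every $L^p$. Since $R$ is bounded on $\T$, the variable $W(X^*)\mathbf 1_{E^*}$ is $O(n)$ in every $L^p$. As $4\eta<\alpha/2$, H\"older's inequality shows that the left sides of \eqref{EqStep1} and \eqref{EqStep2} differ by $o(1)$. We conclude that
\[
\E[Q;X\in A_1]\ge r\,\pi(A_2)-o(1).
\]

Finally, $\E[Q;X\in A_1]\le\E[Q;\theta\in A]+n\,\P[X\in A_1,\theta\notin A]$. The first term is the integral in the lemma. By exchangeability, the probability equals $\P[\theta\in A_1,X\notin A]$, which is $O(n^{-\infty})$ by Assumption \ref{Ass}(c). Letting $A_2$ increase to $A$ completes the proof. \qed

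\section{Proof of Theorem \ref{ThmMain}(i)} \label{AppUpper}

We analyze Algorithm \ref{Alg2}. By Lemma \ref{LemGood} and the bound $Q\le n$, we may condition on data in $\G_n(\theta)$. Let $p$ and $p'=Rp$ be the densities of $\Pi_n$ and $\Pi_{n+b}$.

\medskip\noindent\textbf{The cost.}
For $x\in\B_1$, \eqref{EqModulus} and \eqref{EqR} give $r(x,Y)\le\rho(\theta,Y)+3\omega+\Ot(n^{-1/4})$. Hence
\[
\Cost_n(\theta)\le nq+\rho_b(\theta)+3\omega+\Ot(n^{-1/4})+O(n^{-\infty})=\rho_b(\theta)+o(1).
\]

\medskip\noindent\textbf{The jump distribution.}
Let $k_x(u)$ be the density of $J$ in Algorithm \ref{Alg1} at the state $x\in\B_3$. Given $N=j$ and the indices, $J$ is Gaussian. Its covariance is at least $c\,\omega\Id$ by \eqref{EqR}. By (G1), the covariance, the rate $r$ and their first two derivatives in $x$ are $\Ot(1)$. The mean and its first two derivatives are $(1+j)\Ot(1)$. The Poisson weights $P_j$ satisfy $\partial_rP_j=P_{j-1}-P_j$. Summing over $j$ gives
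\begin{equation} \label{EqKernel}
\sup_u\|\nabla_x^ik_x(u)\|=\Ot(1),\qquad i=0,1,2.
\end{equation}
Poisson and Gaussian tail bounds give a number $L=\Ot(1)$ such that $\E[1+\|J\|^2;\|J\|>L]=O(n^{-\infty})$ for all $x\in\B_3$. The moments of a compound Poisson sum, together with (G2), give
\begin{equation} \label{EqMoments}
\begin{aligned}
\E J&=v+I^{-1}(r\bar s+\bar h^\perp),\\
I\cov(J)\,I&=rI+\Gamma/r+\Sigma+\Ot(n^{-1/2})=2rI-D+\Ot(n^{-1/2}).
\end{aligned}
\end{equation}

\medskip\noindent\textbf{The law of the output.}
Consider the part of $\mu$ that comes from moves with $\|J\|\le L$ that end in $\B_2$. Its density is
\[
\tilde p(x)=\int_{\|u\|\le L}p(x-u/n)\,k_{x-u/n}(u)\,du,\qquad x\in\B_2.
\]
It includes all moves from $\B_1$ with $\|J\|\le L$, so its mass is $1-O(n^{-\infty})$. For $\|u\|\le L$, Taylor's theorem and \eqref{EqKernel} give
\begin{align*}
\frac{p(x-u/n)}{p(x)}&=1-u^\top\bar s+\tfrac12(u^\top\bar s)^2\\
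&\qquad-\frac{u^\top\nabla\log\pi(\theta)+\frac12u^\top I(\theta)u}n+\Ot(n^{-3/2}),\\
k_{x-u/n}(u)&=k_x(u)-n^{-1}u^\top(\nabla_xk_x)(u)\big|_{x=\theta}+\Ot(n^{-3/2}).
\end{align*}
Multiply these expansions and integrate over $\{\|u\|\le L\}$, which has volume $\Ot(1)$. In the terms with an explicit factor $1/n$, we may replace $k_x$ by $k_\theta$. We obtain
\[
\frac{\tilde p(x)}{p(x)}=1-\E[J]^\top\bar s+\tfrac12\E[(J^\top\bar s)^2]+\frac{c'}n+\Ot(n^{-3/2}),
\]
where $J\sim k_x$ and $c'$ does not depend on $x$. By \eqref{EqMoments},
\begin{align*}
\E[J]^\top\bar s&=v^\top\bar s+r\,\bar a^\top I\bar a+\bar a^\top\bar h^\perp,\\
\tfrac12\E[(J^\top\bar s)^2]&=\tfrac12(v^\top\bar s)^2+r\,\bar a^\top I\bar a-\tfrac12\bar a^\top D\bar a+\Ot(n^{-3/2}).
\end{align*}
The terms involving $r$ cancel. Since $\bar h^\perp=\bar h-M\bar a$ and $D=\Omega+M+M^\top$,
\[
\bar a^\top\bar h^\perp+\tfrac12\bar a^\top D\bar a=\bar a^\top\bar h+\tfrac12\bar a^\top\Omega\bar a.
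\]
Now compare with Lemma \ref{LemExp}, noting that $c(x,Y)=c(\theta,Y)+\Ot(n^{-1/2})$. We see that $\tilde p/p-R$ is constant on $\B_2$ up to $\Ot(n^{-3/2})$. Each of $p,p',\tilde p$ has mass $1-O(n^{-\infty})$ on $\B_2$, so integrating against $p$ shows that the constant is itself $\Ot(n^{-3/2})$. As $R=1+o(1)$ on $\B_2$,
\begin{equation} \label{EqPointwise}
\tilde p=p'\,\big(1+\Ot(n^{-3/2})\big)\qquad\text{on }\B_2.
\end{equation}
Since $\eta$ is arbitrary, this proves the error bound stated for Algorithm \ref{Alg1}.

\medskip\noindent\textbf{The correction.}
Write $\Pi_{n+b}-(1-q)\mu=\nu_+-\nu_-$ for the Jordan decomposition, and let $e$ be the mass of $\nu_-$. Then $\nu_+$ has mass $q+e$. The output of Algorithm \ref{Alg2} has law
\[
(1-q)\mu+\frac q{q+e}\,\nu_+=\Pi_{n+b}+\nu_--\frac e{q+e}\,\nu_+,
\]
which is at distance $e$ from $\Pi_{n+b}$. For small $\eta$ and large $n$, \eqref{EqPointwise} implies $(1-q)\tilde p\le p'$. Hence $e$ is at most the mass of $\mu$ not counted by $\tilde p$, which is $O(n^{-\infty})$. \qed

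\begin{remark} \label{RemThreshold}
Take instead $J\sim N(v,\Id)$, which reads no old data. The same calculation gives $\tilde p/p=1-v^\top\bar s+\Ot(n^{-1})=R+\Ot(n^{-1})$. The error of this rule is thus $O(n^{-1+\epsilon})$ for every $\epsilon>0$.
\end{remark}

\section{Proof of Theorem \ref{ThmFree}} \label{AppFree}

A \emph{Laplace transform} will mean a function $m\mapsto\int e^{m^\top u}\nu(du)$ with $\nu$ a positive measure. Such functions are log-convex. We use three standard facts.
\begin{enumerate}
\item[(F1)] In a regular, minimal exponential family, the mean map is a real-analytic diffeomorphism from the natural parameter space onto the interior of the convex hull of the support \cite[Chapters 2 and 3]{Brown}.
\item[(F2)] A one-dimensional Laplace transform has no analytic continuation across a finite endpoint of its interval of convergence \cite[Chapter II, Theorem 5b]{Widder}.
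\item[(F3)] If Laplace transforms converge on an open ball to a finite positive limit, then the limit is a Laplace transform on that ball. (After tilting and normalizing, the measures have uniform exponential moments, and any weak limit represents the limit function.)
\end{enumerate}

\subsection{The Model Is an Exponential Family}

By Theorem \ref{ThmMain}(ii), $\rho(\theta,y)=0$, and hence $\Gamma=0$, for almost every $(\theta,y)$. The function $h^\perp$ is linear in $v$. Since $I$ is nonsingular, the vectors $v=I^{-1}s(\theta,y)$ span $\R^d$, even if a null set of $y$ is discarded. So $\Gamma[v]=0$ for all $v$ and almost all $\theta$, and then for all $\theta$ by continuity. This means that
\[
\partial_js(\theta,z)=A_j(\theta)s(\theta,z)-I(\theta)e_j,\qquad j=1,\ldots,d,
\]
for smooth matrices $A_j$ and the coordinate vectors $e_j$. By continuity in $\theta$, the exceptional null set of $z$ can be taken independent of $\theta$.

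Fix $\theta_*$ and put $T(z)=s(\theta_*,z)$. Solving this linear equation along a path from $\theta_*$ shows that $s(\theta,z)$ is an affine function of $T(z)$, with coefficients that do not depend on $z$. Integrating once more gives
\[
\ell(\theta,z)=\ell(\theta_*,z)+\beta(\theta)^\top T(z)-\psi(\beta(\theta)),
\]
where $\psi$ is the cumulant generating function of $T$ under $\P_{\theta_*}$. The map $\beta$ is smooth, as one sees by evaluating at $d+1$ affinely independent values of $T$. Its derivative is nonsingular because $I$ is, and it is injective by Assumption \ref{Ass}(c). This proves the first claim.

From now on we use the natural parameter, still written $\theta$, and assume that the family is regular. Let $\mathcal M$ be the interior of the convex hull of the support of $T$, and let $\theta(m)$ be the inverse of the mean map. Define
\[
G_t(m)=\exp\big(\psi(\theta(m))-t^\top\theta(m)\big),\qquad m\in\mathcal M.
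\]
This is the reciprocal of the likelihood, as a function of the mean. The next lemma is unaffected by affine changes of $T$.

\subsection{The Reciprocal Likelihood}

\begin{lemma} \label{LemLaplace}
For almost every value $t$ of $T$, the function $G_t$ is a Laplace transform on $\mathcal M$. Moreover, $\log G_t$ is convex on $\mathcal M$ for every $t$ in the closure of $\mathcal M$.
\end{lemma}

\begin{proof}
Restrict $n$ to the infinite set in the definition of free refills. By Fubini's theorem, for almost every $y$, each rule is exact for almost every old dataset. Fix such a $y$, put $t=T(y)$, and let $K_n$ be the Markov kernel of the rule. With $S=\sum_{i\le n}T(Z_i)$ and $c_n(S)=\Pi_n(e^{t^\top\theta-\psi(\theta)})$, exactness says that
\[
\int e^{S^\top\theta-n\psi(\theta)}K_n(\theta,dx)\,\pi(d\theta)=c_n(S)^{-1}e^{(S+t)^\top x-(n+1)\psi(x)}\pi(dx).
\]
Multiply by $e^{-S^\top x}$ and integrate $x$ over a fixed closed ball in $\Theta$. The right side becomes $c_n(S)^{-1}$ times a positive constant that does not depend on $S$. On the left, $S$ appears only through $e^{S^\top(\theta-x)}$. So there is a Laplace transform $L_n$, possibly infinite in places, with $L_n(S/n)=1/c_n(S)$ for almost every dataset.

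Let $m$ lie in the open set $\nabla\psi(\Theta)$. By the law of large numbers, we can choose such datasets with $S/n\to m$. Both $\Pi_n$ and $\Pi_{n+1}$ then concentrate at $\theta(m)$, because $\psi$ is strictly convex and the prior is finite and positive near that point. For any small ball $A$ about $\theta(m)$,
\[
c_n(S)=\Pi_n\big(e^{t^\top\theta-\psi(\theta)}\mathbf 1_A\big)/\Pi_{n+1}(A).
\]
Hence $L_n(S/n)\to G_t(m)$.

The functions $L_n$ are convex and nonnegative. Applying this convergence at the vertices of a small simplex shows that they are eventually bounded near each such $m$, and hence uniformly Lipschitz there. Therefore $L_n\to G_t$ on $\nabla\psi(\Theta)$, and $G_t$ is a Laplace transform on some ball by (F3). Since $G_t$ is real-analytic on the convex set $\mathcal M$ by (F1), we can apply (F2) on each line through the center of the ball. This extends the representation to all of $\mathcal M$.

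The last claim follows because $\log G_t$ is affine in $t$, and convexity is preserved under convex combinations and limits.
\end{proof}

If $\mathcal M=\R^d$, then $\psi(\theta(m))-t^\top\theta(m)$ is convex for every $t\in\R^d$. Letting $t$ tend to infinity in each direction shows that $\theta(m)$ is affine, so $\psi$ is quadratic. Thus
\begin{equation} \label{EqGauss}
\mathcal M=\R^d\quad\Longrightarrow\quad T\text{ is Gaussian with fixed covariance.}
\end{equation}

\subsection{Continuous Statistics}

Suppose that $T$ has a density, and that $\mathcal M$ has a boundary point $t$. Let $u$ be an outer normal at $t$, so that $u^\top(T-t)<0$ almost surely. The Legendre transform $\psi^*$ satisfies
\[
\psi^*(t)\ge-\log\E_{\theta_*}e^{ku^\top(T-t)}\longrightarrow\infty\qquad\text{as }k\to\infty.
\]
Let $m$ tend to $t$ along a segment from a point of $\mathcal M$. By lower semicontinuity, $\psi^*(m)\to\infty$. We also have
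\[
-\log G_t(m)=\psi^*(m)+(t-m)^\top\nabla\psi^*(m),
\]
and the last term is bounded below along the segment because $\psi^*$ is convex. Thus $\log G_t(m)\to-\infty$. This is impossible for a convex function on a bounded segment. Hence $\mathcal M=\R^d$, and \eqref{EqGauss} proves (i).

\subsection{Counts}

By \eqref{EqGauss}, the support in (ii) is not all of $\mathbb Z$. After a translation and possibly a reflection, it consists of the integers from $0$ to $N$, where $1\le N\le\infty$. Let $P(\zeta)=\sum_jp_j\zeta^j$ be the generating function of $T$ under $\P_{\theta_*}$. At $\zeta=e^\theta$, the mean and variance are
\begin{equation} \label{EqODE}
\mathfrak m(\zeta)=\zeta P'(\zeta)/P(\zeta),\qquad V(\mathfrak m(\zeta))=\zeta\,\mathfrak m'(\zeta).
\end{equation}
We will show that the variance function $V$ extends meromorphically to $\mathbb C$, and deduce that $\mathfrak m$ is a M\"obius map.

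Since $p_0,p_1>0$, we have $\mathfrak m(0)=0$ and $\mathfrak m'(0)>0$. So $\mathfrak m$ has an analytic inverse $\zeta(m)$ near $0$, and $G_0(m)=P(\zeta(m))$ continues analytically across $0$. Put $k=G_0'/G_0$. Then
\begin{equation} \label{EqK}
k(m)=\frac m{V(m)},\qquad\frac{\zeta'(m)}{\zeta(m)}=\frac{k(m)}m,\qquad k(0)=1.
\end{equation}
The value $0$ is an atom of $T$, so $G_0$ is a Laplace transform by Lemma \ref{LemLaplace}. In particular, $k$ is nondecreasing and $V(m)\le m$ on $(0,N)$. The logarithm of the mean therefore has derivative at most $1$ in $\theta$. If $N=\infty$, the mean takes every positive value by (F1), so the natural parameter space is all of $\R$. In every case, then, $P$ is entire.

Let $m_-$ be the left endpoint of the interval of convergence of the Laplace transform $G_0$. By (F2), $m_-<0$. We claim that $m_-=-\infty$. On $(m_-,0]$, the function $G_0$ is positive, and $k$ is analytic with $k\le1$. We continue $\zeta$ to this interval by
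\[
\zeta(m)=\zeta'(0)\,m\exp\int_0^m\frac{k(u)-1}u\,du.
\]
The identities $P(\zeta(m))=G_0(m)$ and $\mathfrak m(\zeta(m))=m$ persist. Differentiating the second shows that $\zeta'\ne0$. By \eqref{EqK}, $k$ has no zero, so $0<k\le1$ on the interval.

Suppose that $m_-$ is finite. As $m\downarrow m_-$, these bounds show that $\zeta(m)$ has a finite limit $\zeta_-$, that $G_0(m)$ has a positive limit, and that $\zeta'(m)$ is bounded. Hence $P(\zeta_-)\ne0$ and $\mathfrak m'(\zeta_-)\ne0$. By the inverse function theorem, $G_0=P\circ\zeta$ continues analytically across $m_-$. This contradicts (F2) and proves the claim.

Thus $G_0$ is analytic on the half-plane $\{\operatorname{Re}m<N\}$, and $V=mG_0/G_0'$ is meromorphic there. If $N<\infty$, the same argument applied to $N-T$ extends $V$ to $\{\operatorname{Re}m>0\}$. So $V$ is meromorphic on $\mathbb C$, and \eqref{EqODE} holds away from the poles of $\mathfrak m$.

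Now suppose that $\mathfrak m(\zeta_1)=\mathfrak m(\zeta_2)$ with $\zeta_1\ne\zeta_2$. By the open mapping theorem, we may perturb these points so that both are nonzero and their common value is finite and not a pole of $V$. Near $u=0$, the functions $u\mapsto\mathfrak m(\zeta_je^u)$ both solve the differential equation $m'=V(m)$, with the same initial value. Hence $\mathfrak m(\zeta_1\zeta)=\mathfrak m(\zeta_2\zeta)$ for all $\zeta$. Differentiating at $\zeta=0$ gives $\zeta_1=\zeta_2$, a contradiction.

An injective meromorphic function on $\mathbb C$ is a M\"obius map. Since $\mathfrak m(0)=0$, it follows that $P'/P=1/(a+c\zeta)$ for constants $a>0$ and $c\in\R$. If $c=0$, then $P=p_0e^{\zeta/a}$ and $T$ is Poisson. Otherwise $P=p_0(1+c\zeta/a)^{1/c}$. As $P$ is entire, $1/c$ is a positive integer and $T$ is binomial. \qed

\end{document}
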